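# A LEAST-SQUARES PROOF OF THE SENSITIVITY THEOREM FOR CONSTRAINED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider constrained Markov Decision Processes with finitely many states and actions, under discounted or average costs. Altman and Shwartz proved that the value and the optimal solutions of the associated Linear Program are stable under joint changes in the discount factor, the transitions, the costs and the constraints. We give a short, self-contained proof of this theorem.

The proof minimizes a sum of squared constraint violations. Three substitutions in the limit of the first-order condition show that the minimum is eventually zero.

We then deduce the convergence of optimal values and policies, including the passage from discounted to average cost. The same argument identifies the weakest assumption on the transitions under which the theorem holds.

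## INTRODUCTION

In a constrained Markov Decision Process, one cost is minimized while several others are kept below given bounds. With finitely many states and actions the problem reduces to a Linear Program (LP) in the state-action frequencies; see Derman [8] and Hordijk and Kallenberg [10]. Since the data are seldom known exactly, one would like the solution to depend continuously on them. The difficulty is that a perturbation moves the feasible set, including its equality constraints.

The main theorem of Altman and Shwartz [4, Theorem 3.6] establishes this continuity under irreducibility and strict feasibility. Their proof rests on two stability theorems of Dantzig, Folkman and Shapiro [7]. To apply these, it uses the correspondence between policies and frequencies, computes the rank of the equality constraints, constructs a strictly positive feasible point, and analyses an auxiliary sequence of LPs.

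General approximation theorems were later developed by Altman and Gaitsgory [3], Altman [1, 2], Tidball et al. [14], and Alvarez-Mena and Hernández-Lerma [5]. Saldi [13] treats a related problem through duality and Dynamic Programming. One can also verify the hypotheses of Robinson's stability theorem for LPs [12], which leaves the main work to that theorem. The shortest direct argument known to us holds a policy fixed. It mixes an optimal solution with a strictly feasible one, converts the mixture to a stationary policy, and runs this policy in the perturbed model. It then appeals to the existence, uniqueness and continuity of invariant distributions. The mixing appears in [4, Section 6], and Boone [6, Appendix A.3.5] transfers invariant measures between models in this way.

The proof given here needs no mixing, no conversion to policies and no facts about invariant distributions. Nor does it use a rank computation, or any duality, separation or stability theorem. Its tools are compactness, the derivative of a sum of squares, and the fact that an average is at least the minimum. The individual devices are classical. Obtaining multipliers by normalizing the residuals of a quadratic penalty goes back at least to McShane [11]. The link between stability and the absence of degenerate multipliers underlies the work of Robinson [12] and Gauvin [9]. Our contribution is to observe that, once the objective is treated as one more constraint, these devices reduce the theorem to three substitutions in one inequality.

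Section 1 describes the problem. Sections 2 and 3 contain the entire proof of the main theorem. Section 4 derives the continuity in the discount factor and in the horizon [4, Theorems 4.1 and 6.1], and Section 5 relaxes irreducibility. No result from the references is used in any proof.

## 1. THE CONSTRAINED PROBLEM AND ITS LINEAR PROGRAM

### 1.1 The model

The state space $\mathbf X$ and the action space $\mathbf A$ are finite, and the initial state $x$ is fixed. Action $a$ in state $y$ leads to state $v$ with probability $P_{yav}$. A policy $u$ may be randomized and may depend on the history. It induces a law $P^u_x$ for the states and actions $(X_s,A_s)$. A stationary policy $g$ chooses $a$ in state $y$ with probability $g(a|y)$. We write $\delta$ for the Kronecker delta and a dot for the scalar product. Inequalities between vectors are componentwise.

Let $\Delta$ be the simplex of probability vectors on $\mathbf X\times\mathbf A$. For a discount factor $0<\beta\le1$, define the frequencies $f^t_u\in\Delta$ by

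$$f^t_u(y,a):=\frac1{W_t}\sum_{s=0}^t\beta^sP^u_x(X_s=y,A_s=a),\qquad W_t:=\sum_{s=0}^t\beta^s .$$

Given real functions $c,d^1,\dots,d^K$ on $\mathbf X\times\mathbf A$, put

$$C(u):=\limsup_{t\to\infty}c\cdot f^t_u,\qquad D^k(u):=\limsup_{t\to\infty}d^k\cdot f^t_u .$$

These are the normalized discounted costs if $\beta<1$, and the expected average costs if $\beta=1$. The constrained optimization problem is

**COP:** Minimize $C(u)$ subject to $D^k(u)\le V_k$, $1\le k\le K$.

The assumptions are those of [4].

**A1:** The state process is irreducible under every stationary deterministic policy.

**A2:** Some policy $u$ satisfies $D^k(u)<V_k$ for $1\le k\le K$.

### 1.2 The linear programs

Let $Q_{yav}:=\beta P_{yav}+(1-\beta)\delta_x(v)$, and define

$$\psi_v(z):=\sum_{y,a}z(y,a)\,[\delta_v(y)-Q_{yav}],\qquad \phi_k(z):=d^k\cdot z-V_k .$$

Since $Q$ is a transition law,

$$\sum_v\psi_v(z)=0\quad\text{for all } z. \tag{1.1}$$

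The program (2.4) of [4] is

**LP:** Minimize $c\cdot z$ over $z\in\Delta$, subject to $\psi(z)=0$ and $\phi_k(z)\le0$, $1\le k\le K$.

Throughout, we consider a sequence of models with

$$(\beta_n,P^n,c_n,d_n,V^n)\to(\beta,P,c,d,V).$$

This is equivalent to the convergence of the coefficients assumed in [4, Section 3]. The objects of the $n$th model are denoted $\psi^n$, $\phi^n_k$, $LP_n$ and $COP_n$. Assumptions A1 and A2 are imposed only on the limit model. Let $\mathcal C^*_n$ and $\mathcal C^*$ be the optimal values of $LP_n$ and $LP$, and let $M_n$ and $M$ be their sets of optimal solutions.

## 2. TWO CONSEQUENCES OF THE ASSUMPTIONS

We begin with two standard facts. The first turns A2 into a statement about $LP$.

**Lemma 2.1:** *For any policy $u$, every accumulation point $z$ of $f^t_u$ satisfies $\psi(z)=0$, $c\cdot z\le C(u)$ and $d^k\cdot z\le D^k(u)$. In particular, under A2 there is a $w\in\Delta$ with $\psi(w)=0$ and $\phi_k(w)<0$ for $1\le k\le K$.*

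**Proof:** Let $p_s$ be the distribution of $X_s$. Since $p_0=\delta_x$ and $(1-\beta)W_t=1-\beta^{t+1}$,

$$W_t\,\psi(f^t_u)=\sum_{s=0}^t\beta^s(p_s-\beta p_{s+1})-(1-\beta^{t+1})\delta_x=\beta^{t+1}(\delta_x-p_{t+1}).$$

As $W_t\ge(t+1)\beta^{t+1}$, we obtain

$$|\psi_v(f^t_u)|\le\frac1{t+1},\qquad v\in\mathbf X, \tag{2.1}$$

so $\psi(z)=0$. The inequalities hold by the definition of $C$ and $D^k$. ∎

The second is the minimum principle. For a stationary policy $g$, put $Q^g_{yv}:=\sum_ag(a|y)Q_{yav}$.

**Lemma 2.2:** *Under A1, if $h\in\mathbb R^{\mathbf X}$ satisfies $h\ge Q^gh$ for some stationary $g$, then $h$ is constant.*

**Proof:** For each $y$ choose an action $a(y)$ with $g(a(y)|y)>0$. If $h$ is minimal at $y$, then it is minimal at every $v$ with $Q^g_{yv}>0$, and so at every $v$ with $P_{y\,a(y)\,v}>0$. By A1 it is minimal everywhere. ∎

## 3. SENSITIVITY OF THE LINEAR PROGRAMS

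Under A2 the feasible set of $LP$ is compact and contains $w$, so $LP$ has an optimal solution $z^*$.

**Lemma 3.1:** *Assume A1 and A2, and let $\epsilon>0$. For all large $n$, $LP_n$ has a feasible point of cost at most $\mathcal C^*+\epsilon$.*

**Proof:** Treat the cost as constraint number zero, by setting

$$\phi^n_0(z):=c_n\cdot z-\mathcal C^*-\epsilon,\qquad \phi_0(z):=c\cdot z-\mathcal C^*-\epsilon .$$

Write $\phi^n=(\phi^n_0,\dots,\phi^n_K)$, and similarly for $\phi$. Let $z_n$ minimize over $\Delta$ the function

$$F_n(z):=|\psi^n(z)|^2+|\phi^n(z)^+|^2,$$

where $|\cdot|$ is the Euclidean norm and $^+$ is the componentwise positive part. We must show that $F_n(z_n)=0$ for all large $n$.

Put $h_n:=\psi^n(z_n)$ and $\lambda_n:=\phi^n(z_n)^+$. The derivative of $F_n$ at $z_n$ towards any $z\in\Delta$ is nonnegative. Since $\psi^n$ and $\phi^n$ are affine, this reads

$$h_n\cdot\psi^n(z)+\lambda_n\cdot\phi^n(z)\ \ge\ |h_n|^2+|\lambda_n|^2=F_n(z_n). \tag{3.1}$$

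Suppose that $F_n(z_n)>0$ infinitely often. Divide (3.1) by $\sqrt{F_n(z_n)}$, and pass to a subsequence along which the unit vectors $(h_n,\lambda_n)/\sqrt{F_n(z_n)}$ converge. The limit is a unit vector $(h,\mu)$ with $\mu\ge0$, with $\sum_vh(v)=0$ by (1.1), and with

$$h\cdot\psi(z)+\mu\cdot\phi(z)\ge0\qquad\text{for all } z\in\Delta. \tag{3.2}$$

We make three substitutions in (3.2).

(a) Take $z=z^*$. The left side is at most $-\mu_0\epsilon$, so $\mu_0=0$.

(b) Take $z=w$. Since $\psi(w)=0$ and $\phi_k(w)<0$ for $k\ge1$, we get $\mu=0$.

(c) Take for $z$ the unit mass at $(y,a)$. This gives

$$h(y)\ge\sum_vQ_{yav}h(v)\qquad\text{for all } y,a. \tag{3.3}$$

By Lemma 2.2, $h$ is constant. Its sum is zero, so $h=0$. Thus the unit vector $(h,\mu)$ vanishes, a contradiction. ∎

The main theorem of [4] follows at once.

**Theorem 3.2:** *Assume A1 and A2. Then $M_n$ is nonempty for all large $n$, and*

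*(i) $\liminf_n M_n\subset\limsup_n M_n\subset M$; that is, if points $z_n\in M_n$ converge along a subsequence, then the limit is optimal for $LP$;*

*(ii) if $M=\{z^*\}$, then every sequence $z_n\in M_n$ converges to $z^*$;*

*(iii) $\mathcal C^*_n\to\mathcal C^*$.*

**Proof:** By Lemma 3.1 and compactness, $M_n$ is nonempty for large $n$, and $\limsup_n\mathcal C^*_n\le\mathcal C^*$. Let $z_n\in M_n$ converge to $z$ along a subsequence. Passing to the limit in the constraints shows that $z$ is feasible for $LP$. Hence, along this subsequence,

$$\mathcal C^*\le c\cdot z=\lim\mathcal C^*_n\le\mathcal C^* .$$

This proves (i). Since every subsequence of $z_n$ has a further convergent subsequence, it also proves (ii) and (iii). ∎

## 4. SENSITIVITY IN THE DISCOUNT FACTOR AND THE HORIZON

To express Theorem 3.2 in terms of policies we need the classical correspondence between $COP$ and $LP$, which we prove for completeness. Say that $z\in\Delta$ *follows* the stationary policy $g$ if $z(y,a)=g(a|y)\sum_bz(y,b)$ for all $y,a$. Every $z\in\Delta$ follows some $g$.

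**Lemma 4.1:** *Assume A1. For stationary $g$, the frequencies $f^t_g$ converge to the unique $z_g\in\Delta$ that follows $g$ and satisfies $\psi(z_g)=0$. The problems $COP$ and $LP$ have the same value, and $g$ is optimal for $COP$ if and only if $z_g$ is optimal for $LP$.*

**Proof:** If $z$ follows $g$, then $\psi(z)=0$ says that the state marginal $\pi$ of $z$ solves $\pi(I-Q^g)=0$. By Lemma 2.2 the square matrix $I-Q^g$ has a one-dimensional kernel, and hence so does its transpose. Thus there is at most one such $z$ in $\Delta$. Each $f^t_g$ follows $g$, so by Lemma 2.1 every accumulation point is such a $z$. This proves the first claim, and gives $C(g)=c\cdot z_g$ and $D^k(g)=d^k\cdot z_g$.

Every feasible point of $LP$ therefore equals $z_g$ for a feasible policy $g$ of the same cost. Conversely, by Lemma 2.1, every feasible policy yields a feasible point of no greater cost. The remaining claims follow. ∎

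**Theorem 4.2:** *Assume A1 and A2. The value of $COP_n$ converges to that of $COP$. If $g_n$ is stationary and optimal for $COP_n$, then every limit point $g$ of $g_n$ is optimal for $COP$.*

**Proof:** For large $n$, $P^n$ is positive wherever $P$ is, so the $n$th model satisfies A1. The values converge by Lemma 4.1 and Theorem 3.2(iii). Let $z_n\in M_n$ be the limiting frequencies of $g_n$ in the $n$th model. Choose a subsequence along which $g_n\to g$ and $z_n\to z$. Then $z$ follows $g$, and $z\in M$ by Theorem 3.2(i). Hence $z=z_g$, and $g$ is optimal. ∎

Varying only the discount factor gives [4, Theorem 4.1], including the case $\beta_n\uparrow1$.

Next let $COP^t$ be the problem of minimizing $c\cdot f^t_u$ subject to $d^k\cdot f^t_u\le V_k$, $1\le k\le K$. For $\beta<1$ the following is [4, Theorem 6.1], from whose proof we borrow the mixture.

**Theorem 4.3:** *Assume A1 and A2, and let $0<\beta\le1$. The value of $COP^t$ converges to that of $COP$ as $t\to\infty$.*

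**Proof:** For $0<\alpha<1$, the point $(1-\alpha)z^*+\alpha w$ equals $z_g$ for some stationary $g$, and satisfies the $K$ cost constraints strictly. So $g$ is feasible for $COP^t$ for large $t$, and its cost tends to $(1-\alpha)\mathcal C^*+\alpha\,c\cdot w$. Letting $\alpha\downarrow0$ shows that the upper limit of the values is at most $\mathcal C^*$.

Conversely, let $u_t$ be feasible for $COP^t$. The bound (2.1) is uniform in the policy. Hence every accumulation point of $f^t_{u_t}$ is feasible for $LP$, and has cost at least $\mathcal C^*$. ∎

## 5. SENSITIVITY WITHOUT IRREDUCIBILITY

In Section 3, A1 was used only in the last step of Lemma 3.1, and it can be weakened. Call a nonempty set $S\subset\mathbf X$ *absorbing* if $\sum_{v\in S}Q_{yav}=1$ for every $y\in S$ and every $a$. Call it *viable* if, for every $y\in S$, this equality holds for at least one $a$. Consider the following form of weak communication.

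**W:** Every absorbing set meets every viable set.

This condition always holds when $\beta<1$, since both sets then contain $x$. It also holds if every stationary deterministic policy has a single recurrent class, with transient states allowed. Indeed, an absorbing set and a viable set are both closed under one such policy, so both contain its recurrent class.

**Theorem 5.1:** *Lemma 3.1 and Theorem 3.2 hold with W in place of A1.*

**Proof:** Follow the proof of Lemma 3.1 up to (3.3). As $\mu=0$, $h$ is a unit vector with sum zero. So the sets $S$ and $T$ on which $h$ is minimal and maximal are disjoint, and $h>0$ on $T$. By (3.3), $S$ is absorbing. We show that $T$ is viable, which contradicts W.

Let $y\in T$. Far along the subsequence, $\psi^n_y(z_n)=h_n(y)>0$, which forces $z_n(y,a)>0$ for some $a$. Passing to a further subsequence, we may take $a$ independent of $n$. The left side of (3.1) is affine in $z$, and equality holds at $z_n$. Equality therefore holds at each unit mass in the support of $z_n$, in particular at $(y,a)$. After the division, the right side is $\sqrt{F_n(z_n)}\le\sqrt{F_n(z^*)}\to0$. Hence (3.3) is an equality for this pair $(y,a)$. Since $h$ is maximal at $y$, it follows that $\sum_{v\in T}Q_{yav}=1$. ∎

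**Remark:** Condition W is necessary if Theorem 3.2 is to hold for all costs and perturbations. Suppose that $S$ is absorbing, $T$ is viable and $S\cap T=\emptyset$, so that $\beta=1$. Take $K=0$, and let $c$ be $0$ on $T$ and $1$ elsewhere. Then $\mathcal C^*=0$, by Lemma 2.1 applied to a process that starts and stays in $T$; here $\psi$ does not depend on the initial state. Fix $s\in S$ and perturb only the transitions, putting $P^n_{yav}:=(1-\frac1n)P_{yav}+\frac1n\delta_s(v)$. If $\psi^n(z)=0$, the mass $m$ of $z$ outside $S$ satisfies $m\le(1-\frac1n)m$. Thus $m=0$, and $\mathcal C^*_n=1$ for every $n$.
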